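# The limiting semidefinite bound for the k-way equipartition problem with random weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic value of the standard semidefinite relaxation of the k-way equipartition problem, with all nonnegativity constraints included. The n = kS vertices are to be split into k divisions of size S, where S/√n tends to a positive constant σ. The edge weights are independent and identically distributed, with no atoms and with all moments finite. The bound per intradivisional edge converges to a number v(σ) determined by three scalar equations. This limit is unchanged if we add every valid inequality supported on at most n^{1/2−ε} vertices. It is strictly better than the limits of the corresponding linear programming bound and of the eigenvalue bound, and strictly below the limit of the optimum.

**Keywords:** Graph equipartition, semidefinite programming, random weights, network design.

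## 1 Introduction

Let the complete graph on n = kS vertices have edge weights c_e. The **k-way equipartition problem** asks for a partition of the vertices into k *divisions* of size S that minimizes the total weight inside the divisions. Put x_ij = 1 when i and j share a division, and x_ij = 0 otherwise. We measure a solution by its average edge weight,

$$\operatorname{cost}(x)=\frac{2}{n(S-1)}\sum_e c_ex_e ,$$

and we write z_OPT for the minimum. Let X be the symmetric matrix with unit diagonal and off-diagonal entries x_ij. The standard semidefinite relaxation is

$$z_{\rm SDP}=\min\Big\{\operatorname{cost}(x):\ \sum_{j\ne i}x_{ij}=S-1\ \ \forall i,\quad x\ge0,\quad X\succeq0\Big\}.\tag{1}$$

It makes sense for every real S in (1, n].

Fix ε > 0. We call an inequality *local* if it is valid for all equipartitions and involves only edges within some set of at most n^{1/2−ε} vertices. Triangle inequalities are the basic example. Let z⁺_SDP be the value of (1) with all local inequalities added. Let z_LP be the value when they are added and X ⪰ 0 is dropped.

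The constraint X ⪰ 0 goes back to the eigenvalue bound of Donath and Hoffman [6]. Relaxation (1) was developed by Karisch and Rendl [12]. Lisser and Rendl [13] and Mitchell [15] tested semidefinite and polyhedral bounds on network design problems, including random ones. Their experience was that polyhedral methods are preferable for many small divisions, and semidefinite methods for a few large ones. Wiegele and Zhao [19] give more recent computations with nonnegativity and triangle constraints. We ask how strong these bounds are on large random instances.

The semidefinite bound changes from trivial to tight when S and k are comparable, and we compute it throughout that range. Let y have the semicircle density √(4−y²)/(2π) on [−2,2]. For −2 < t < 2 define

$$A(y)=(y-t)_+,\quad a=\mathbb EA,\quad p=\mathbb E[yA],\quad q=1-p,\quad \kappa=\sqrt{\operatorname{Var}A-p^2}.$$

Let c be an edge weight, let g be an independent standard Gaussian, and put T = g − βc − u. Given σ > 0, choose t, β > 0 and u so that

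$$\mathbb P(T>0)=q,\qquad \operatorname{Var}T_+=q^2\Big(1+\frac{p^2}{\kappa^2}\Big),\qquad \mathbb ET_+=\frac{\sigma qa}{\kappa}.\tag{2}$$

Our main result, Theorem 1, assumes independent, identically distributed weights with no atoms and all moments finite. It states that if S/√n → σ, then z_SDP and z⁺_SDP both converge in probability to

$$v(\sigma)=\frac{\mathbb E[c\,T_+]}{\mathbb E\,T_+}.\tag{3}$$

Exact limits are known for some related relaxations that turn out to agree with the eigenvalue bound. Examples are those of Montanari and Sen [16] and of Bandeira, Kunisky and Wein [2]. Here the order n² constraints on the entries change the leading constant. For relaxations of this kind, Juhász [11] and Coja-Oghlan, Moore and Sanwalani [5] obtained estimates up to constant factors, for the Lovász number and for max k-cut respectively. We also recall recent work of Potechin and Xu on the sharp constant for the Lovász number, using Chebyshev polynomials of graph matrices. We have not been able to consult it, and we claim no priority for that technique. We know of no earlier determination of the limit of (1).

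The proof constructs primal and dual solutions together. Complementary slackness for X ⪰ 0 is a condition on eigenvalues, whereas for x ≥ 0 it is a condition on entries. We express the first by composing networks in series and the second by composing them in parallel. Alternating the two operations gives a contraction, whose fixed point meets both conditions. The idea of alternating two nonlinear maps with their linear parts removed comes from orthogonal and vector message passing [14, 17].

### 1.1 Notation

Throughout, the weights are independent copies of c, which has no atoms and has all moments finite. The matrix of ones is J. The operator and Frobenius norms are ‖·‖ and ‖·‖_F. We write "whp" for "with probability tending to one".

We write Z ≺ w, or Z = O_≺(w), if for all m ≥ 1 and δ > 0 the L^m norm of Z is at most C n^δ w. The constant is uniform in vertex indices. Such bounds can be multiplied, and they pass to maxima of polynomially many variables. For matrices, M ≈ M′ means ‖M − M′‖_F ≺ 1.

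The Chebyshev and Hermite polynomials are defined by U_0 = H_0 = 1, U_{−1} = H_{−1} = 0 and

$$U_{d+1}=yU_d-U_{d-1},\qquad H_{d+1}=gH_d-dH_{d-1}.$$

The U_d are orthonormal for the semicircle law. A function F(c,g) is *admissible* if it is a finite sum Σ χ_d(c)H_d(g) in which every χ_d(c) has all moments finite.

## 2 The scalar equations

Put B(y) = (t − y)_+, b = 𝔼B and φ = (A − a − py)/κ. Since A is not affine, κ > 0. The function φ has norm one and is orthogonal to 1 and y. For all real y,

$$A=a+py+\kappa\varphi,\qquad B=b-qy+\kappa\varphi.\tag{4}$$

Taking the expectation of AB = 0 gives

$$ab=pq-\kappa^2.\tag{5}$$

In particular κ² < pq, so 0 < p < 1.

**Lemma 1** *For every σ > 0, equations (2) have a solution with β > 0.*

**Proof:** Fix t. For each β ≥ 0 the first equation determines u. At β = 0, the Gaussian Poincaré inequality gives Var T_+ ≤ q. By (5), this is less than q² + p²q²/κ². As β → ∞ we have Var T_+ → ∞, because each subsequential limit of T/β is c′ − c for a q-quantile c′ of c.

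Differentiating the first equation gives u′(β) = −𝔼[c | T = 0]. Hence

$$\frac{d}{d\beta}\operatorname{Var}T_+=2\operatorname{Cov}\Big(T_+,\ 1_{T>0}\big(\mathbb E[c\mid T=0]-\mathbb E[c\mid T]\big)\Big).$$

The law of c given T = z is the tilt by e^{−βzc} of its law given T = 0. For β > 0, both arguments of the covariance therefore vanish for T ≤ 0 and increase strictly for T > 0. The derivative is positive, so the second equation has a unique solution β(t), which is continuous in t.

It remains to show that the continuous function σ(t) = κ𝔼T_+/(qa) takes every positive value. Cauchy–Schwarz gives Var T_+ ≥ (𝔼T_+)²p/q, so

$$\sigma(t)^2\le \frac{q(\kappa^2+p^2)}{pa^2}.$$

As t → −2 we have q → 0 and a → 2, so σ(t) → 0.

Next, p ≤ 2a gives κ² ≥ a²/ℙ(y > t) − 5a². Thus κ/a → ∞ as t → 2. In this limit q → 1 and T has density at most 1/√(2π), so 𝔼T_+ stays bounded away from zero. Hence σ(t) → ∞. □

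Fix a solution, and define

$$\psi=\frac{\kappa}{pq}\,(T_+-\mathbb ET_+-qg),\qquad \xi=\frac{\sigma T_+}{\mathbb ET_+},\qquad \mu=\frac{(-T)_+}{\beta}.$$

The function ξ will describe the entries √n x_ij. The function μ will describe the multipliers of the nonnegativity constraints.

**Lemma 2** *The function ψ has norm one and is orthogonal to 1 and g. With ν = p/(βκ) and c_0 = −(u + 𝔼T_+)/β,*

$$\xi=\sigma+\frac{p\psi+\kappa g}{a},\qquad c-\mu=c_0+\nu(-q\psi+\kappa g).\tag{6}$$

*Further, v(σ) = 𝔼[cξ]/σ = c_0 − νb/σ.*

**Proof:** Gaussian integration by parts gives 𝔼[gT_+] = q. The first assertion now follows from (2). Substitution gives (6), using (−T)_+ = T_+ − T. Since μξ = 0, equations (5) and (6) give

$$\mathbb E[c\xi]=\mathbb E[(c-\mu)\xi]=c_0\sigma+\nu(\kappa^2-pq)/a=c_0\sigma-\nu b.\qquad\square$$

The same coefficients occur in (4) and (6). We will exploit this by finding a matrix M whose rescaled entries behave like ψ, while those of φ(M) behave like g.

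## 3 Network matrices

A *label* is a function χ(c) with mean zero and all moments finite. A *network* is a simple graph with labelled edges and with left and right terminals, built from single edges by series and parallel composition. Its other vertices are *internal*, and |α| denotes their number in a network α.

A network is *prime* if no internal vertex separates the terminals. Otherwise it is a *chain*. We use three elementary facts.

- Every vertex lies on a path between the terminals. Hence deleting one terminal leaves a connected graph.
- Every network is a series composition of primes in a unique way.
- The terminals of a chain are not adjacent, and its internal vertices induce a connected graph.

For i ≠ j put

$$m_\alpha(i,j)=n^{-|\alpha|/2}\sum_f\prod_{e\in\alpha}\chi_e(c_{f(e)}),$$

where f runs over the injections of the vertices of α into {1,…,n} that send the terminals to i and j. Let M_α be the matrix with these entries divided by √n, and with zero diagonal.

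We extend these definitions linearly to finite combinations of networks. Define

$$\langle\alpha,\alpha'\rangle=\sum_\pi\prod_{e\in\alpha}\mathbb E[\chi_e(c)\chi'_{\pi(e)}(c)],$$

where π runs over the graph isomorphisms preserving each terminal. This is the limit of 𝔼[m_α(i,j)m_α′(i,j)], so it is positive semidefinite. At finite n the covariance differs from it only by a factor depending on |α|. A combination of norm zero therefore has zero matrix, and we identify it with zero.

### 3.1 Size estimates

The following are special cases of the graph matrix bounds in [1]. We include the short proof.

**Lemma 3** *Consider sums of products of labels over the injections of a fixed simple graph. Suppose that ℓ vertices are free to vary and none of them is isolated.*

*(a) If all other vertices have prescribed images, the sum is O_≺(n^{ℓ/2}).*

*(b) Suppose the other vertices are a row index, a column index, and at most one vertex with a prescribed image. If a path joins the two indices and avoids the prescribed vertex, the resulting matrix has norm O_≺(n^{(ℓ+1)/2}).*

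**Proof:** (a) A term in the 2m-th moment vanishes unless every edge used is used at least twice. Every image of a free vertex then occurs at least twice, so there are O(n^{mℓ}) nonzero terms.

(b) Colour {1,…,n} at random, with one colour for each unprescribed vertex. The matrix is a constant multiple of the average of its restrictions to colour-preserving injections. It suffices to bound one such restriction L.

In a nonzero term of 𝔼 tr(LLᵀ)^m, every edge is repeated. If the path has d edges, its copies form a closed walk with at most md distinct edges, and so at most md + 1 vertices. Each of the other ℓ − d + 1 free vertices has at most m images. The expectation is O(n^{m(ℓ+1)+1}), and m is arbitrary. □

In particular m_α(i,j) ≺ 1 and ‖M_α‖ ≺ 1, and every row sum of M_α is O_≺(1).

### 3.2 Products

Let 𝒫 and 𝒞 be the spaces of finite combinations of primes and of chains, respectively, that are unchanged when the terminals are exchanged. Their matrices are symmetric.

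For r ∈ 𝒫, let r^{(d)} be the series composition of d copies of r, with M_{r^{(0)}} = I. For s ∈ 𝒞, let s^{[d]} be the parallel composition of d copies of s, with m_{s^{[0]}} = 1. The first two parts of the next lemma are versions of familiar Hermite and Chebyshev product rules; compare [9, 10, 18].

**Lemma 4** *Let r ∈ 𝒫 and s ∈ 𝒞 have norm one, and fix d.*

*(a) For i ≠ j, we have H_d(m_s(i,j)) = m_{s^{[d]}}(i,j) + O_≺(n^{−1/2}).*

*(b) U_d(M_r) ≈ M_{r^{(d)}}.*

*(c) Fix a vertex i and condition on all weights not incident to i. The conditional second moment matrix Σ of the vector (m_r(i,j))_{j≠i} satisfies Σ ≈ I.*

**Proof:** Expand a product of two network sums according to which vertices coincide. On an edge common to both networks, write the product of the labels as its mean plus a new label. Choosing the mean deletes the edge. This leaves boundedly many terms, each a sum over the injections of a simple graph.

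Each internal vertex of either network carries a factor n^{−1/2}. Summing over a free vertex contributes n(1 + O(1/n)) if it is isolated. Otherwise it contributes n^{1/2}, in the sense of Lemma 3(a).

Call a vertex a *defect* if it is common to both networks, internal to at least one, and not a free isolated vertex. Each defect costs a factor n^{−1/2}, and all other internal vertices have net factor one. Also, if all edges at a vertex are deleted, then all its neighbours in either network are common vertices.

(a) Multiply m_α(i,j), for a chain α, by the corresponding sum for a parallel composition of chains α_1,…,α_d. Consider a term without defects. The interiors of chains are connected, so there are two possibilities. Either no internal vertex is common, or α coincides with one α_l and all their edges are deleted. Summing gives

$$m_sm_{s^{[d]}}=m_{s^{[d+1]}}+d\,m_{s^{[d-1]}}+O_\prec(n^{-1/2}).$$

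This is the Hermite recurrence.

(b) Let α be prime, and consider Σ_w M_α(i,w)M_α′(w,j) with i ≠ j. Let Z be the set of free isolated vertices. A term with D defects has size O_≺(n^{−(D+1)/2}) if w ∉ Z, and O_≺(n^{−D/2}) if w ∈ Z.

Suppose w ∉ Z and D = 0. A path in α from a vertex of Z to i, avoiding w, would leave Z at a defect. Hence Z is empty, and the term is the series composition of α and α′.

Suppose w ∈ Z. Every path in α from w to i leaves Z at a defect, so D ≥ 1. If D = 1, the defect must be i, since α is prime. Then Z consists of all vertices of α other than i. Thus the reverse of α coincides with the first prime factor of α′, and all its edges are deleted. These terms sum to the inner product of those two primes, multiplied by the matrix entry of the rest of α′. All remaining terms are O_≺(n^{−1}).

For i = j, a term is O_≺(n^{−1/2}) unless w ∈ Z and D = 0. In that case connectivity forces the reverse of α to coincide with all of α′. Altogether,

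$$M_rM_{r^{(d)}}\approx M_{r^{(d+1)}}+M_{r^{(d-1)}}\qquad(d\ge1).$$

Since ‖M_r‖ ≺ 1, part (b) follows by induction.

(c) Consider m_α(i,j)m_α′(i,l), with both networks prime. A term has conditional mean zero unless all edges at i are deleted. Let Z consist of i and the free isolated vertices.

If j ≠ l, every terminal path in either network leaves Z at a defect. A single defect would have to equal j, since α is prime, and also l, since α′ is prime. So there are at least two defects, and Σ_jl ≺ n^{−1}.

If j = l, a term without defects identifies the two networks and deletes all edges. Hence Σ_jj = 1 + O_≺(n^{−1/2}). The two estimates give Σ ≈ I. □

### 3.3 Eigenvalues

An error in a certificate must be controlled spectrally, by a constant that does not depend on the size of the networks used. Outlying eigenvalues occur even for the simpler kernel matrices of [4, 8]. We show that there are few of them.

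Let r ∈ 𝒫 have norm one, and put M = M_r. For a vertex i, let h be column i of M with its diagonal entry removed. Write the matrix obtained by deleting row and column i as M′ + D. Here M′ contains the terms whose injections avoid i, so it is independent of the weights at i. Since no internal vertex of a prime separates its terminals, Lemma 3(b) gives

$$\|D\|\prec n^{-1/2}.\tag{7}$$

**Lemma 5** *If P is an orthogonal projection determined by the weights not incident to i, then*

$$\|Ph\|\le\sqrt{\operatorname{tr}P/n}+O_\prec(n^{-1/2}).$$

**Proof:** Condition on those weights. The conditional mean of ‖Ph‖² is at most (tr P + √(tr P) ‖Σ − I‖_F)/n. By Lemma 4(c), the conditional mean of Z = ‖Ph‖ satisfies the stated bound.

Let column w of a matrix Δ be the change in h when c_iw is independently resampled. Then Δ is a finite sum with one term for each edge at the left terminal of a network in r. Each term is a matrix L multiplied by a diagonal matrix of label differences, which has norm O_≺(1).

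If the edge joins the terminals, L is diagonal with entries O_≺(n^{−1/2}). Otherwise Lemma 3(b) applies, with the other end of the edge as column index, and gives ‖L‖ ≺ n^{−1/2}. Hence ‖Δ‖ ≺ n^{−1/2}.

Let Z_w be the value of Z after resampling c_iw. Convexity of the norm gives Σ_w (Z − Z_w)_+² ≤ ‖Δ‖². We apply the moment inequality of [3]. For a function Z of independent variables and m ≥ 2, it states that

$$\|(Z-\mathbb EZ)_+\|_{L^m}\le C\sqrt m\,\Big\|\sum_w\mathbb E'(Z-Z_w)_+^2\Big\|_{L^{m/2}}^{1/2},$$

where 𝔼′ averages over the resampled variables. Using this conditionally and then integrating proves the lemma. □

**Lemma 6** *For each fixed r ∈ 𝒫, whp all but 2n^{1/5} eigenvalues of M_r lie in [−44‖r‖, 44‖r‖].*

**Proof:** Assume ‖r‖ = 1 and put η = n^{−0.45}. By (7), Lemma 5 and a union bound, whp the following hold for every i and every spectral projection P of M′ onto a half-line:

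$$\|D\|\le\eta,\qquad\|Ph\|\le\sqrt{\operatorname{tr}P/n}+\eta.$$

In particular ‖h‖² ≤ 3. The rest of the argument is deterministic.

Put γ_j = (j+1)^{−2}, λ_0 = 40 and λ_{j+1} = λ_j + 2γ_j, so that every λ_j < 44. Let ρ_j be the fraction of eigenvalues of M above λ_j. Clearly ρ_0 ≤ 1. Suppose that ρ_l ≤ 4^{−l} for l ≤ j, and that 4^{−j} ≥ n^{−4/5}. We show that ρ_{j+1} ≤ 4^{−j−1}.

Fix i, and let P_l project onto the eigenvalues of M′ above λ_l + η. Interlacing and ‖D‖ ≤ η give tr P_l ≤ nρ_l. Hence ‖P_l h‖² ≤ 3·4^{−l} for l ≤ j.

For λ > λ_{j+1}, let R_λ be the inverse of λI − M′ on the range of I − P_j, extended by zero. Splitting the spectrum at the points λ_l + η gives

$$h^TR_\lambda h\le\frac3{\gamma_0}+\sum_{l\ge1}\frac{3\cdot4^{1-l}}{\gamma_l}<27.$$

Let w be an eigenvector of M with eigenvalue λ > λ_{j+1}, and let w′ omit its entry w_i. Then λw_i = hᵀw′ and (λI − M′)w′ = w_i h + Dw′. Therefore

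$$(\lambda-h^TR_\lambda h)\,w_i=(P_jh)^Tw'+(DR_\lambda h)^Tw'.\tag{8}$$

Take ℓ² norms over an orthonormal basis of these eigenvectors. By Bessel's inequality, the first term on the right contributes at most √3·2^{−j}. For the second, put λ′ = λ_j + η and write

$$R_\lambda=\int_0^\infty e^{-\tau(\lambda-\lambda')}\,e^{-\tau(\lambda'I-M')}(I-P_j)\,d\tau.$$

The scalar factor is at most e^{−τγ_j}. The matrix factor has norm at most one and does not depend on λ. By the inequalities of Minkowski and Bessel, the second term contributes at most η‖h‖/γ_j, which is at most 2^{−j} for large n.

The coefficient on the left of (8) is at least 13, so Σ_w w_i² ≤ 4^{−j−1}. Averaging over i gives the inductive step. It follows that at most n^{1/5} eigenvalues exceed 44. The same argument applies to −r. □

## 4 The value of the relaxation

### 4.1 A fixed point

For a polynomial f = Σ_{d≥2} f_dU_d and a unit vector r ∈ 𝒫, put f{r} = Σ f_d r^{(d)}. This lies in 𝒞.

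For an admissible F = Σ χ_dH_d and a unit vector s ∈ 𝒞, define F{s} as the sum over d of two terms. The first is (𝔼χ_d)s^{[d]}. The second is s^{[d]} in parallel with an edge labelled χ_d − 𝔼χ_d. If F is orthogonal to 1 and g, then F{s} ∈ 𝒫.

An isomorphism preserves the order of prime factors in series, and permutes chains in parallel. For such f and F, and unit vectors r, r′, s, s′, this gives

$$\langle f\{r\},f\{r'\}\rangle=\sum_df_d^2\langle r,r'\rangle^d,\qquad \langle F\{s\},F\{s'\}\rangle=\sum_dd!\,\mathbb E\chi_d^2\,\langle s,s'\rangle^d.\tag{9}$$

In particular, f ↦ f{r} and F ↦ F{s} are linear isometries. By (9), both extend continuously to L² functions with the same orthogonality properties, and to unit vectors in the completions of 𝒫 and 𝒞.

**Lemma 7** *There is a unit vector r\* in the completion of 𝒫 with r\* = ψ{φ{r\*}}.*

**Proof:** The map r ↦ ψ{φ{r}} preserves the unit sphere. Let φ = Σ φ_dU_d. Since 1 − z^d ≤ d(1 − z) on [−1,1], equation (9) shows that the map multiplies squared distances by at most L_1L_2, where

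$$L_1=\sum_dd\varphi_d^2,\qquad L_2=\mathbb E(\partial_g\psi)^2=\frac{\kappa^2}{pq}.$$

Let y′ be an independent copy of y. We have the identity

$$\frac{U_d(y)-U_d(y')}{y-y'}=\sum_{l=0}^{d-1}U_l(y)U_{d-1-l}(y').$$

By (4), the quotient (A(y) − A(y′))/(y − y′) therefore has mean p and variance κ²L_1. This quotient lies in [0,1], and it lies in (0,1) with positive probability. Its variance is thus strictly less than pq. Hence L_1L_2 < 1, and the contraction principle applies. □

### 4.2 Approximate certificates

Given a unit vector s ∈ 𝒞 and an admissible F, let [F] be the matrix with zero diagonal and entries

$$[F]_{ij}=n^{-1/2}F\big(c_{ij},m_s(i,j)\big).$$

If F ≥ 0, every entry is nonnegative. Put F° = F − 𝔼F − 𝔼[Fg]g. Lemma 4(a) gives

$$[F]\approx(\mathbb EF)\,J/\sqrt n+\mathbb E[Fg]\,M_s+M_{F^\circ\{s\}},\tag{10}$$

with error O_≺(n^{−1}) in each off-diagonal entry. In particular,

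$$\text{every row sum of }[F]\text{ equals }\sqrt n\,\mathbb EF+O_\prec(1).\tag{11}$$

Call a matrix *negligible* if it is positive semidefinite with trace at most n^{1/4}.

**Lemma 8** *Let δ > 0. There are a unit vector s ∈ 𝒞 and nonnegative admissible functions F_1 and F_2, within δ of ξ and μ in L², such that 𝔼F_1 = σ and whp*

$$[F_1]\succeq-(1+\delta)I-N_1,\tag{12}$$

$$[c-F_2]\succeq\mathbb E(c-F_2)\,J/\sqrt n-(\nu b+\delta)I-N_2,\tag{13}$$

*for some negligible matrices N_1 and N_2.*

**Proof:** We make three approximations, each as accurate as we wish and each independent of n.

1. Approximate φ uniformly on [−44,44] by a polynomial f of norm one that is orthogonal to 1 and y.
2. Approximate r\* by a unit vector r ∈ 𝒫, and put s = f{r}. By Lemma 7 and continuity, ψ{s} is close to r.
3. Approximate √ξ and √μ in L⁴ by admissible functions, which are dense in that space. Square them to obtain F_1 and F_2, and rescale F_1 to have mean σ.

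Let F be F_1 or c − F_2. By (6), F is close in L² to a constant plus θ_1ψ + θ_2g. Here (θ_1,θ_2) is (p/a, κ/a) in the first case and (−νq, νκ) in the second. Hence r′ = F°{s} − θ_1r is an element of 𝒫 with arbitrarily small norm. By (10) and Lemma 4(b),

$$[F]\approx(\mathbb EF)\,J/\sqrt n+G(M_r)+M_{r'},\qquad G(y)=\theta_1y+\mathbb E[Fg]\,f(y).$$

On [−44,44] the polynomial G is uniformly close to θ_1y + θ_2φ(y). By (4), this function equals A/a − 1 ≥ −1 in the first case, and ν(B − b) ≥ −νb in the second. Choose the approximations so that the uniform error and 44‖r′‖ are both at most δ/3.

Apply Lemma 6 to r and r′. The exceptional eigenvalues contribute matrices of rank O(n^{1/5}) and norm O_≺(1). Finally, the error matrix in the relation ≈ has Frobenius norm O_≺(1). Its eigenvalues of absolute value above δ/3 therefore have total absolute value O_≺(1). Collecting the negative parts of these exceptional contributions gives a negligible matrix whp. This proves (13). It also proves (12), since J ⪰ 0. □

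### 4.3 Exact feasibility

**Lemma 9** *Let S/√n → σ and 0 < δ < 1/3. Suppose F ≥ 0 is admissible, 𝔼F = σ, and whp [F] ⪰ −(1+δ)I − N with N negligible. Then whp (1) has a feasible point x with*

$$\operatorname{cost}(x)\le(1-3\delta)\,\mathbb E[cF]/\sigma+3\delta\sqrt{\mathbb Ec^2}+o(1),\qquad \max_ex_e\le n^{-1/2+\varepsilon/2}.$$

**Proof:** Put w_i = √N_ii. The matrix N + wwᵀ has entries in [0, 2w_iw_j], and N + wwᵀ ⪰ N. Call a vertex *bad* if w_i > n^{−1/4}. There are at most n^{3/4} bad vertices, and Σw_i ≤ n^{5/8}. On the other vertices, N + wwᵀ thus has entries at most 2n^{−1/2} and row sums at most 2n^{3/8}.

Form W from [F] + N + wwᵀ by setting to zero the diagonal and the rows and columns of bad vertices. Then W is nonnegative and W ⪰ −(1+2δ)I for large n. Apply (11) to F and to cF. Whp every row of W that is not bad has sum (1 + o(1))S, and cost(W) = 𝔼[cF]/σ + o(1).

We have (1−3δ)W ⪰ −(1−δ)I. Let d_i be the amount by which row i of (1−3δ)W falls short of S − 1. Thus d_i = S − 1 at bad vertices, and d_i = (3δ + o(1))S elsewhere. Put e_i = d_i²/Σ_l d_l, and define for i ≠ j

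$$x_{ij}=(1-3\delta)W_{ij}+\frac{d_id_j}{\sum_ld_l}+\Big(\frac{e_i+e_j}{n-2}-\frac{\sum_le_l}{(n-1)(n-2)}\Big).$$

The second term has row sums d_i − e_i and the third has row sums e_i. So the degree constraints hold exactly.

The second term is positive and of order n^{−1/2}, while the third is O(n^{−3/2}). Hence x ≥ 0, and the stated bound on its entries holds whp. The second term is a positive semidefinite matrix with a diagonal of size O(n^{−1/2}) removed. The third has norm O(n^{−1/2}). Therefore X ⪰ 0.

Finally, Cauchy–Schwarz gives

$$\sum_{i\ne j}|c_{ij}|\frac{d_id_j}{\sum_ld_l}\le\Big(\sum_{i\ne j}c_{ij}^2\Big)^{1/2}\frac{\sum_ld_l^2}{\sum_ld_l}=\big(3\delta\sqrt{\mathbb Ec^2}+o(1)\big)\,nS.$$

The third term changes the cost by o(1). □

We now have both certificates.

**Theorem 1** *Let the edge weights be independent copies of a random variable with no atoms and all moments finite. Let n = kS → ∞ with S/√n → σ ∈ (0,∞), and fix ε > 0. Then*

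$$z_{\rm SDP}\to v(\sigma)\qquad\text{and}\qquad z^+_{\rm SDP}\to v(\sigma)$$

*in probability, where v(σ) is given by (3) for any solution of (2) with β > 0. The first limit also holds for real S.*

**Proof:** Take the functions of Lemma 8. A feasible matrix X is positive semidefinite and has trace n. It is also nonnegative with row sums S, so ‖X‖ ≤ S. Since F_2 ≥ 0, inequality (13) gives

$$n^{-1/2}\sum_{i\ne j}c_{ij}x_{ij}\ \ge\ \operatorname{tr}([c-F_2]X)\ \ge\ \mathbb E(c-F_2)\,S\sqrt n-(\nu b+\delta)n-Sn^{1/4}.$$

Divide by (S−1)√n and use 𝔼(c − F_2) ≥ c_0 − δ. By Lemma 2, whp

$$z_{\rm SDP}\ge v(\sigma)-\delta-\delta/\sigma-o(1).$$

In the other direction, apply Lemma 9 to F_1. By Lemma 2, it gives a feasible x with cost at most v(σ) + O(δ) + o(1).

It remains to check the local inequalities. Let U be a set of at most n^{1/2−ε} vertices. The restriction of x to U has all degrees at most n^{−ε/2} ≤ 2/3. Every odd subset U′ with |U′| ≥ 3 then carries weight at most |U′|/3 ≤ (|U′| − 1)/2.

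By Edmonds' theorem [7], the nonnegativity, degree and odd set constraints describe the matching polytope. The restriction of x is therefore a convex combination of matchings. Since |U| ≤ k and S ≥ 2 for large n, each matching on U is the restriction of an equipartition. Hence x satisfies every local inequality.

As z_SDP ≤ z⁺_SDP and δ is arbitrary, both limits follow. □

Laws with atoms, such as integer weights, can be treated by perturbation. Adding independent uniform noise on [0,δ] changes the cost of every feasible point by at most δ. So the two bounds still have a common limit, namely the limit of (3) for the perturbed law as δ → 0.

## 5 Comparison of the bounds

Let c_min be the essential infimum of c, possibly −∞, and let sd(c) be its standard deviation. The eigenvalue bound uses X − J/k ⪰ 0 and the least eigenvalue of the centred weight matrix. That eigenvalue is −(2 + o(1)) sd(c)√n, so the bound tends to 𝔼c − 2 sd(c)/σ.

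**Corollary 1** *Under the assumptions of Theorem 1, z_LP → c_min and z_OPT → 𝔼c in probability, and*

$$\max\Big\{c_{\min},\ \mathbb Ec-\frac{2\operatorname{sd}(c)}{\sigma}\Big\}<v(\sigma)<\mathbb Ec.\tag{14}$$

*Further, v(σ) → c_min as σ → 0, and v(σ) → 𝔼c as σ → ∞.*

**Proof:** The function 𝔼[T_+ | c] is positive and strictly decreasing in c. Hence c_min < v(σ) < 𝔼c. By (6) and p < 2a,

$$\sigma\,(\mathbb Ec-v(\sigma))=-\frac pa\operatorname{Cov}(c,\psi)<2\operatorname{sd}(c).$$

This proves (14) and the limit as σ → ∞.

Fix c′ > c_min and put F = σ1_{c≤c′}/ℙ(c ≤ c′). Then [F] ≈ σJ/√n + M_r, where r is a single edge with ‖r‖ = O(σ). For small σ, Lemmas 6 and 9 give v(σ) ≤ c′. This proves the limit as σ → 0.

Now take the point given by Lemma 9 for such a small σ′, and rescale it to have degrees S − 1. Its cost is unchanged, and its entries grow by only a constant factor. It still satisfies the local inequalities, by the argument in Theorem 1. Hence z_LP → c_min.

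Finally, whp all weights have absolute value at most n^{1/10}. Truncate them at that level. By Hoeffding's inequality, the cost of a fixed equipartition differs from 𝔼c by more than δ with probability exp(−Ω(n^{1.3})). There are at most k^n equipartitions, so z_OPT → 𝔼c. □

**Corollary 2** *Let the weights be as in Theorem 1, and let S ≥ 2. Then z_SDP → c_min in probability if S/k → 0, and z_SDP → 𝔼c in probability if S/k → ∞.*

**Proof:** Scaling a feasible x down preserves X ⪰ 0. Hence z_SDP is nondecreasing in the real parameter S. It lies between the least edge weight and the average edge weight, because the constant vector is feasible. Since S/k = S²/n, the result follows from Theorem 1 and Corollary 1. □

As an example take t = 0, so that a = 4/(3π), p = q = 1/2 and κ² = 1/4 − a². Table 1 gives rounded solutions of (2) for two laws.

| | Uniform on [0,1] | Standard Gaussian |
|---|---|---|
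| β | 5.46 | 1.54 |
| σ | 0.965 | 0.911 |
| Linear programming bound | 0 | −∞ |
| Eigenvalue bound | −0.10 | −2.20 |
| Semidefinite bound v(σ) | 0.206 | −1.05 |
| Optimum | 0.5 | 0 |

Table 1: Limiting values per intradivisional edge

In the uniform example, neither the linear programming bound nor the eigenvalue bound certifies any positive fraction of the optimum. Relaxation (1) certifies about 41% of it.

## 6 Conclusions

For independent weights, the strength of the semidefinite relaxation is governed by the ratio S/k. The bound per edge is asymptotically trivial when this ratio tends to zero, and asymptotically exact when it tends to infinity. Between these extremes it is given by (2) and (3).

In the intermediate range, the theorem also indicates which cutting planes are useful. Nonnegativity constraints on the entries of X are essential to the value v(σ). Once they are present, triangle inequalities and all other local inequalities affect only lower order terms, and a gap of 𝔼c − v(σ) per edge remains.

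Our results give no rate of convergence. They also do not compare the lower order terms of the two relaxations when S is fixed, which is the setting of the computations in [15].
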